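# An Integral Test for the Principal Component Basis in Penalized Component Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Component models for hybrid data penalize the second derivatives of loading and weight functions. Expanding these functions in a principal component basis gives a matrix eigenproblem. We ask whether this problem approaches the original one as the basis grows. We consider a source on a bounded convex domain in $\mathbb R^d$ that is stationary up to finitely many smooth factors. Its spectral density satisfies a derivative bound and is comparable to a regularly varying radial profile $f_0$ of index below $-3/2$. We prove that the eigenfunctions are complete in the Sobolev space $H^2$ if and only if $\int^\infty ds/\{s^4f_0(s)\}=\infty$. The reciprocal of this integral, cut off at $L^{1/d}$, is the exact order of the squared error with which $L$ eigenfunctions approximate a generic smooth function. If the scores have conditional densities and the principal component term has positive weight, the same test decides almost surely whether the two optimal values agree in the limit. For the exponential covariance, the squared error has order $1$, $1/\log L$ and $L^{-1/3}$ in dimensions one, two and three. When a stationary curve fails the test, adding the straight lines to the basis restores completeness.

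*Key words and phrases:* Component model, hybrid data, Karhunen–Loève expansion, Matérn covariance, roughness penalty, Sobolev completeness.

## 1. Introduction

Medical studies often record curves, images and vectors on the same subjects, and summarize them by a few components before regression. Hwang et al. (2013) combined principal component analysis and multi-set canonical correlation analysis in one criterion. Choi et al. (2017) gave a functional version. Jiang et al. (preprint) extended the criterion to hybrid data, and proposed expanding the penalized loading and weight functions in the principal component basis of each source. They describe the resulting matrix problem as approximately equivalent to the functional one. Reiss and Ogden (2007) had combined principal components with roughness penalties in functional regression.

However, the principal component basis is complete in $L^2$, whereas the penalty requires approximation in $H^2$. If all eigenfunctions obey a constraint that is continuous in $H^2$, every fitted loading inherits it, however many eigenfunctions are used. It is therefore natural to ask for which sources the two problems agree in the limit, and at what rate.

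Several lines of work bear on this question. Steinwart (2019) studied Karhunen–Loève expansions in the spaces between $L^2$ and the reproducing kernel Hilbert space (RKHS). For a Matérn field of smoothness $\nu$, these spaces include $H^2$ only if $2\nu+d\ge4$. Schaback (2018) and Karvonen et al. (2025) showed that boundary conditions, usually not explicit, matter above the RKHS. For smooth domains and classical elliptic symbols, Wiener–Hopf theory places their onset half a derivative above the RKHS (Eskin (1981)), and we do not claim this exponent as new. Hangelbroek et al. (2026) studied kernel approximation in norms stronger than the RKHS norm. Rademacher (2026) obtained expansions in Sobolev spaces by diagonalizing the covariance there, which changes the basis. To our knowledge, these works give neither a necessary and sufficient test for the ordinary eigenfunctions nor their exact rate at the threshold.

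This paper makes three contributions. Firstly, under conditions A1–A3 below, one integral gives both the completeness criterion and matching approximation bounds, on both sides of the threshold and at it. The result covers domains with corners, such as image boxes. Secondly, for stationary sources we find the order of the smallest eigenvalues of the penalty matrix and describe what the basis misses. Thirdly, we transfer the test to the component model, and the rates to smoothed sample eigenfunctions whose number grows slowly.

Section 2 describes the model, Section 3 states the theorems, Section 4 gives examples and Section 5 concludes. All proofs are in the Supplementary Material that follows.

## 2. Component Model and the Principal Component Basis

Let $X$ be a centered functional source on $\mathcal T\subset\mathbb R^d$. Its covariance operator $C$ has eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and orthonormal eigenfunctions $\phi_n$. Put $V_L=\operatorname{span}\{\phi_1,\dots,\phi_L\}$. We write $\|\cdot\|$ for the $L^2$ norm and $\|\cdot\|_q$ for the $H^q$ norm. The roughness of $a$ is $\|\mathrm D^2a\|^2=\sum_{i,j}\|\partial_i\partial_ja\|^2$, which vanishes on the space $\mathcal A$ of affine functions.

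### 2.1 The Functional Problem and Its Matrix Version

Suppose that $N$ independent, identically distributed subjects provide realizations $x_1,\dots,x_N$ of $X$, together with other sources. After constants are absorbed, the criterion of Jiang et al. is

$$
\begin{aligned}
\Phi={}&\alpha\Big\{\frac1N\sum_{i=1}^N\Big\|x_i-\sum_{m=1}^MF_{im}a_m\Big\|^2+\lambda\sum_{m=1}^M\|\mathrm D^2a_m\|^2\Big\}\\
&+(1-\alpha)\sum_{m=1}^M\Big\{\frac1N\sum_{i=1}^N(F_{im}-\langle x_i,w_m\rangle)^2+\rho\|\mathrm D^2w_m\|^2\Big\}-\frac1N\operatorname{tr}(\mathbf F'\mathbf K_0\mathbf F).
\end{aligned}\tag{2.1}
$$

The score matrix satisfies $\mathbf F'\mathbf F=N\mathbf I$. The symmetric matrix $\mathbf K_0$ collects the other sources after their loadings and weights are profiled out.

The *functional problem* minimizes (2.1) with $a_m,w_m\in H^2(\mathcal T)$. The *matrix problem* restricts them to $V_L$. Its scores are $\sqrt N$ times the leading eigenvectors of

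$$
\mathbf K_0+N^{-1}\boldsymbol\zeta\big\{\alpha(\mathbf I+\lambda\mathbf R_L)^{-1}+(1-\alpha)(\boldsymbol\zeta'\boldsymbol\zeta/N+\rho\mathbf R_L)^{-1}\big\}\boldsymbol\zeta',
$$

where $\zeta_{in}=\langle x_i,\phi_n\rangle$ and $\mathbf R_L=(\langle\mathrm D^2\phi_n,\mathrm D^2\phi_{n'}\rangle)_{n,n'\le L}$. Let $\Delta_L\ge0$ be the minimum of the matrix problem minus that of the functional problem.

### 2.2 Conditions on the Functional Source

The approximation results hold for any integer order $r\ge2$. The model above has $r=2$.

**A1.** The domain $\mathcal T$ is bounded, open and convex.

**A2.** The covariance of $X$ is
$$k(t-t')+\sum_{l=1}^{l_0}b_l(t)b_l(t'),\qquad k(t)=(2\pi)^{-d}\int e^{i\xi\cdot t}f(\xi)\,d\xi,$$
where $0\le l_0<\infty$ and $b_l\in C^\infty(\overline{\mathcal T})$. We call $l_0=0$ the *stationary case*.

**A3.** The density $f$ is positive, even, integrable and continuously differentiable, with
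$$|\xi\cdot\nabla f(\xi)|\lesssim f(\xi),\qquad f(\xi)\asymp f_0(1+|\xi|).$$
Here $f_0$ is positive and continuous on $[1,\infty)$, and regularly varying with index $-\beta$, where $\beta>r-1/2$.

**A4.** For every $n$, the first $n$ principal component scores of $X$ have a Lebesgue density, conditionally on the remaining scores and the other sources.

Condition A2 describes smooth factors plus a stationary remainder. The bound on $\beta$ ensures that $\phi_n\in H^r$, so that the penalty matrix exists. Condition A4 is used only in Theorem 3. It holds if $X$ is Gaussian and its joint law with the other sources is absolutely continuous with respect to the product of the two marginal laws.

## 3. Theoretical Properties

For $q\ge0$ and $s\ge1$, define

$$
I_q(s)=1+\int_1^s\frac{dz}{z^{2q}f_0(z)},\qquad \delta_L=\frac1{I_r(L^{1/d})},\qquad\gamma=\frac{\beta+1}2 .
$$

Let $E_L(g)=\inf_{v\in V_L}\|g-v\|_r^2$. Constants in $\lesssim$ and $\asymp$ never depend on $L$.

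**Theorem 1.** *Assume A1–A3, and fix $q>\max(r,\gamma)$.*

*(i) For all $g\in H^q(\mathcal T)$, $E_L(g)\lesssim\delta_L\|g\|_q^2$.*

*(ii) There is a nonzero continuous linear functional $\ell$ on $H^q(\mathcal T)$ such that*
$$E_L(g)\asymp\delta_L\tag{3.1}$$
*whenever $\ell(g)\ne0$, with constants depending on $g$. In the stationary case, (3.1) also holds for every nonzero $g\in C^\infty(\overline{\mathcal T})$ whose second derivative in some fixed direction vanishes identically.*

*(iii) The eigenfunctions span a dense subspace of $H^r(\mathcal T)$ if and only if*
$$\int_1^\infty\frac{ds}{s^{2r}f_0(s)}=\infty.\tag{3.2}$$

Thus extra smoothness of $g$ does not in general improve the rate. In the stationary case, even the constant function is approximated no faster than $\delta_L$. The next theorem describes the effect on the penalty. Let $V_\infty$ be the closure of $\bigcup_LV_L$ in $H^2(\mathcal T)$.

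**Theorem 2.** *Assume A1–A3 with $r=2$, in the stationary case.*

*(i) For $L\ge d+1$, the $d+1$ smallest eigenvalues of $\mathbf R_L$ have exact order $\delta_L$. The others are bounded away from zero.*

*(ii) If (3.2) fails, then $d\le2$. For $d=1$ we then have $H^2(\mathcal T)=V_\infty\oplus\mathcal A$, a direct sum that need not be orthogonal. For $d=2$, $V_\infty$ has infinite codimension.*

When the test fails, the penalty matrix is uniformly positive definite. It then shrinks every direction, whereas the functional penalty leaves affine functions free.

**Theorem 3.** *Assume A1–A4 with $r=2$. Fix $0<\alpha\le1$, $\lambda,\rho>0$ and $N>\max(M,d)$. The following hold almost surely.*

*(i) $\Delta_L\to0$ if and only if (3.2) holds. In that case, the scores of the matrix problem converge to those of the functional problem, up to rotation.*

*(ii) In the stationary case with $d=1$, $\Delta_L\asymp\delta_L$, with constants depending on the sample. If $V_L$ is replaced by $V_L+\mathcal A$, the minimum and the scores converge to those of the functional problem whether or not (3.2) holds.*

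In practice the basis is estimated, and it is smoothed before being differentiated. Let $\hat V_L$ be spanned by the first $L$ eigenfunctions of the sample covariance operator. Let $T_N$ extend a function to $\mathbb R^d$ by Stein's operator, convolve it with a smooth compactly supported probability density at bandwidth $N^{-\kappa_0}$, and restrict it to $\mathcal T$.

**Theorem 4.** *Assume A1–A3, $\mathrm E\|X\|^4<\infty$ and $0<\kappa_0<1/(2r)$. There is $\kappa>0$ such that, if $L\to\infty$ and $L\le N^\kappa$, the bounds in Theorem 1(i) and (ii) hold with $T_N\hat V_L$ in place of $V_L$, for each fixed $g$, with probability tending to one.*

No gap between consecutive eigenvalues is needed in Theorem 4.

## 4. Examples

### 4.1 Matérn Sources

The Matérn density $f(\xi)\propto(\theta^2+|\xi|^2)^{-\nu-d/2}$ has $\beta=2\nu+d$. Table 1 follows by integration.

**Table 1:** Order of $\delta_L$ for $r=2$.

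| Source | $\delta_L\asymp1$ | $\delta_L\asymp1/\log L$ | Polynomial decay |
|---|---|---|---|
| Curves, $d=1$ | $1/4<\nu<1$ | $\nu=1$ | $L^{-2(\nu-1)}$ for $\nu>1$ |
| Planar images, $d=2$ | $0<\nu<1/2$ | $\nu=1/2$ | $L^{-(\nu-1/2)}$ for $\nu>1/2$ |
| Volume images, $d=3$ | never | never | $L^{-2\nu/3}$ for $\nu>0$ |

The exponential covariance, $\nu=1/2$, falls in a different column in each dimension. Outside the Matérn family, the index $\beta$ does not always decide the test. If $f_0(s)=s^{-3}\{\log(e+s)\}^c$ and $d\le2$, the basis is complete in $H^2$ exactly when $c\le1$.

### 4.2 A Change of the Leading Component

Let $X$ have covariance $e^{-\theta|t-t'|}$ on $(0,1)$, with $\theta=\pi/2$. Its eigenfunctions are classical. They solve
$$-\phi_n''=\omega_n^2\phi_n,\qquad\phi_n'(0)=\theta\phi_n(0),\qquad\phi_n'(1)=-\theta\phi_n(1),$$
with $\omega_1=\pi/2$ and $\mu_1=2/\pi$. Hence $\mathbf R_L=\operatorname{diag}(\omega_n^4)\succeq(\pi^4/16)\mathbf I$.

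Add an independent centered scalar source $Z$ of variance $1/2$. Consider the population version of (2.1), with $0<\alpha\le1$, $\rho>0$ and $\lambda\ge0.05$. The eigenproblem splits into a block for $X$ and a block for $Z$, and the latter has eigenvalue $0.5\alpha+1-\alpha$.

In the functional problem, take a score proportional to $\int X$, with constant loading and weight. Since $\operatorname{Var}(\int X)=2(\theta-1+e^{-\theta})/\theta^2>0.63$, the $X$ block has an eigenvalue above $0.63\alpha+1-\alpha$. In the matrix problem, its eigenvalues are at most
$$\frac{\alpha\mu_1}{1+\lambda\pi^4/16}+1-\alpha<0.49\alpha+1-\alpha .$$
So the leading functional component is a function of $X$, while the leading matrix component is proportional to $Z$ for every $L$. The two components are independent.

## 5. Conclusions

Under the stated conditions, one integral decides whether the principal component basis reproduces the penalized component model. Volume images always pass the test, although convergence can be slow. Stationary curves that fail it can be repaired with two extra basis functions. For stationary planar images that fail it, no finite addition restores completeness.

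Some questions remain. Theorem 3 uses the population basis and fixed smoothing parameters, and Theorem 4 covers only slow growth of $L$. Condition A3 excludes strongly anisotropic spectra, such as products of one-dimensional Matérn densities. Finally, we have compared two optimization problems, and have not determined which gives better predictions of a given response.

## Supplementary Material

### S1. Preliminaries

The Fourier transform is unitary. Put $\langle\xi\rangle=1+|\xi|$ and $\|G\|_q^2=\int\langle\xi\rangle^{2q}|\hat G|^2$. The space $H^q(\mathcal T)$ consists of restrictions, with the quotient norm. Since $\mathcal T$ is Lipschitz, the following facts hold (Stein (1970, Chapter VI); McLean (2000, Chapter 3)).

- **(F1)** Stein's linear extension $g\mapsto\tilde g$ is bounded from $H^q(\mathcal T)$ to $H^q(\mathbb R^d)$ for every $q\ge0$.
- **(F2)** The dual of $H^q(\mathcal T)$ consists of the elements of $H^{-q}(\mathbb R^d)$ supported in $\overline{\mathcal T}$. The pairing can be computed with any $H^q$ extension.
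- **(F3)** Extension by zero is bounded from $H^\sigma(\mathcal T)$ to $H^\sigma(\mathbb R^d)$ for $0\le\sigma<1/2$.

We use Potter's bounds throughout (Bingham et al. (1987, Theorem 1.5.6)). If $\omega$ is positive, continuous and regularly varying with index $a$, then for every $\eta>0$,
$$(s'/s)^{a-\eta}\lesssim\omega(s')/\omega(s)\lesssim(s'/s)^{a+\eta},\qquad1\le s\le s'.$$
So a sum of $\omega$ over a dyadic range is comparable to its last term if $a>0$, and to its first term if $a<0$.

Put $\epsilon(s)=\{f_0(s)/s\}^{1/2}$, which has index $-\gamma$, and $\Gamma_j=\{2^j\le\langle\xi\rangle<2^{j+1}\}$ for $j\ge0$. Then
$$I_q(s)\asymp\sum_{2^j\le s}\{2^{jq}\epsilon(2^j)\}^{-2},\qquad I_q(2s)\asymp I_q(s).\tag{S.1}$$
Let $\Pi_s$ be the $L^2$ projection onto $V_{\lfloor s^d\rfloor}$. Since $f>0$, $C$ is injective and $\Pi_sg\to g$ in $L^2$.

Write $|u|_f^2=\int f|\hat u|^2$ and $|G|_{1/f}^2=\int|\hat G|^2/f$. Let $\mathcal U$ be the Hilbert space of real distributions supported in $\overline{\mathcal T}$ with $|u|_f<\infty$. It contains $L^2(\mathcal T)$, extended by zero. Extend $b_l$ to $B_l\in C_c^\infty(\mathbb R^d)$, and set
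$$\mathcal Cu=k*u+\sum_l\langle u,B_l\rangle B_l,\qquad[u,v]=\langle u,\mathcal Cv\rangle .$$
Then $[u,u]\asymp|u|_f^2$, and $Cv=(\mathcal Cv)|_{\mathcal T}$ for $v\in L^2(\mathcal T)$.

Multiplication by a coordinate is bounded on $\mathcal U$. Indeed, it agrees there with multiplication by a function in $C_c^\infty$. Young's inequality then applies, because $f(\xi)\lesssim f(\xi')\langle\xi-\xi'\rangle^{\beta+1}$.

Assume without loss of generality that $0\in\mathcal T$. For $y\in\mathcal T$ and $0\le\tau\le1/2$, let $U_\tau^yu$ be the push-forward of $u$ under $t\mapsto(1-\tau)t+\tau y$. Its Fourier transform is $e^{-i\tau y\cdot\xi}\hat u((1-\tau)\xi)$. Convexity and the derivative bound in A3 give
$$U_\tau^y\,\mathcal U\subset\mathcal U,\qquad|U_\tau^yu|_f^2\le(1+c\tau)|u|_f^2.\tag{S.2}$$

Fix a probability density $\chi\in C_c^\infty(\mathcal T)$. Put $\chi_\tau=\tau^{-d}\chi(\cdot/\tau)$ and $J_\tau u=\chi_\tau*U_\tau^0u$. By convexity, $J_\tau u\in C_c^\infty(\mathcal T)$. On the Fourier side, the $J_\tau$ are uniformly bounded on $L^2(f)$ and tend to the identity on continuous compactly supported functions as $\tau\to0$. Hence $C_c^\infty(\mathcal T)$ is dense in $\mathcal U$.

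Consequently, if $|G|_{1/f}<\infty$, the pairing of $G$ with $\mathcal U$ depends only on $g=G|_{\mathcal T}$. Define $u_g\in\mathcal U$ by $[v,u_g]=\langle v,G\rangle$ for all $v\in\mathcal U$. Then $\mathcal Cu_g=g$ on $\mathcal T$, and $|u_g|_f\lesssim|G|_{1/f}$.

### S2. Auxiliary Lemmas

The first lemma is a rough form of the eigenvalue asymptotics of Widom (1963).

**Lemma 1.** *$\mu_n\asymp f_0(n^{1/d})$.*

*Proof.* Let $s=n^{1/d}$. Place scaled copies of a smooth bump in $n$ disjoint cubes of side comparable to $1/s$ inside $\mathcal T$. Every $v$ in their span has $\|\nabla v\|\lesssim s\|v\|$. So half of $\int|\hat v|^2$ lies in a ball of radius $O(s)$, and $[v,v]\gtrsim f_0(s)\|v\|^2$.

Conversely, cover $\mathcal T$ by $O(s^d)$ grid cubes of side $1/s$, and fix an integer $p>\beta/2$. Let $v$ be orthogonal on each cube to the polynomials of degree below $p$. Polynomial approximation and duality give $\|v\|_{H^{-p}(\mathbb R^d)}\lesssim s^{-p}\|v\|$. Since $f(\xi)\lesssim f_0(s)(1+s^{2p}\langle\xi\rangle^{-2p})$, we get $[v,v]\lesssim f_0(s)\|v\|^2$. The min–max principle and Potter's bounds finish the proof. ∎

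**Lemma 2.** *If $0\le q<\beta+1/2$ and $v=\Pi_sv$, then $\|v\|_q\lesssim s^q\|v\|$.*

*Proof.* Write $v=Cw$ with $w=\Pi_sw$. By Lemma 1, $\|w\|\lesssim\|v\|/f_0(s)$ and $|w|_f^2\lesssim\|v\|^2/f_0(s)$. Let $0\le\sigma<1/2$ and $\beta/2<q<\beta+\sigma$. Splitting the frequencies at $s$ gives
$$\|v\|_q^2\lesssim|w|_f^2+\int\langle\xi\rangle^{2q}f^2|\hat w|^2\lesssim s^{2q}f_0(s)|w|_f^2+s^{2q-2\sigma}f_0(s)^2\|w\|_{H^\sigma(\mathbb R^d)}^2 .$$
Taking $\sigma=0$ proves the claim for $\beta/2<q<\beta$, and interpolation extends it to $0\le q<\beta$. This case and (F3) give $\|w\|_{H^\sigma(\mathbb R^d)}\lesssim s^\sigma\|w\|$. The display now yields the remaining range. ∎

The next proof adapts the variational difference-quotient method of Savaré (1998), which Borthagaray and Nochetto (2023) applied to the fractional Laplacian.

**Lemma 3.** *Let $g=G|_{\mathcal T}$ and $A(G)=|G|_{1/f}(|G|_{1/f}+|\nabla G|_{1/f})<\infty$. For $j\ge0$ and $s\ge1$,*
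$$\int_{\Gamma_j}|\hat u_g|^2\lesssim\frac{A(G)}{2^jf_0(2^j)},\qquad\|g-\Pi_sg\|^2\lesssim A(G)\,\epsilon(s)^2.\tag{S.3}$$

*Proof.* Write $u=u_g$, $A=A(G)$ and $G_0=G-\sum_l\langle u,B_l\rangle B_l$. Then $k*u=G_0$ on $\mathcal T$, and $|\nabla G_0|_{1/f}\lesssim|G|_{1/f}+|\nabla G|_{1/f}$. Since $U_\tau^yu-u\in\mathcal U$,
$$|U_\tau^yu-u|_f^2=|U_\tau^yu|_f^2-|u|_f^2-2\langle U_\tau^yu-u,G_0\rangle .$$
Moreover,
$$\langle U_\tau^yu-u,G_0\rangle=\int_0^\tau\sum_{i=1}^d\big\langle U_z^y\{(y_i-t_i)u\},\partial_iG_0\big\rangle\,dz .$$
This is the chain rule for Schwartz $G_0$, and it extends by density. With (S.2), we obtain $|U_\tau^yu-u|_f^2\lesssim\tau A$, uniformly in $y\in\mathcal T$.

Now $U_\tau^yu$ is the translate of $U_\tau^0u$ by $\tau y$, and translations preserve $|\cdot|_f$. Hence $|u(\cdot-\tau y)-u|_f^2\lesssim\tau A$. Averaging over $y$ in a small ball about $0$ gives
$$\int\min(1,\tau^2|\xi|^2)\,f|\hat u|^2\lesssim\tau A.\tag{S.4}$$
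The first bound in (S.3) follows with $\tau=2^{-j}$ for $j\ge1$, and from $|u|_f^2\lesssim A$ for $j=0$.

For the second, let $v=J_\tau u$ with $\tau=1/(2s)$. By the bound on $U_\tau^0u-u$ and (S.4),
$$|v-u|_f\le|U_\tau^0u-u|_f+|\chi_\tau*u-u|_f\lesssim(A/s)^{1/2}.$$
By the rapid decay of $\hat\chi$, the first bound in (S.3), and $\beta>1$,
$$\|v\|^2\lesssim\sum_j\min\{1,(s2^{-j})^{2\beta}\}\frac A{2^jf_0(2^j)}\lesssim\frac A{sf_0(s)} .$$
Finally, $\langle g,\phi_n\rangle=[u-v,\phi_n]+\mu_n\langle v,\phi_n\rangle$, and the $\phi_n/\sqrt{\mu_n}$ are orthonormal for $[\cdot,\cdot]$. Bessel's inequality and Lemma 1 give
$$\|g-\Pi_sg\|^2\lesssim f_0(s)|u-v|_f^2+f_0(s)^2\|v\|^2\lesssim A\,\epsilon(s)^2.\qquad∎$$

**Lemma 4.** *For $p\ge0$ and $\gamma<q<\beta+1/2$,*
$$\|g-\Pi_sg\|\lesssim\epsilon(s)I_p(s)^{1/2}\|g\|_p,\qquad\|\Pi_sg\|_q\lesssim s^q\epsilon(s)I_p(s)^{1/2}\|g\|_p.\tag{S.5}$$
*If $0\le p<\gamma$, then also*
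$$\|g-\Pi_sg\|_p\lesssim s^p\epsilon(s)\|g\|_q,\tag{S.6}$$
*and the eigenfunctions are complete in $H^p(\mathcal T)$.*

*Proof.* Let $G_j$ be the part of $\tilde g$ with frequencies in $\Gamma_j$. Then $A(G_j)\lesssim\|G_j\|^2/\epsilon(2^j)^2$. Apply Lemma 3 to the parts with $2^j\le s$, and bound the remainder by its norm:
$$\|g-\Pi_sg\|\lesssim\epsilon(s)\sum_{2^j\le s}\frac{\|G_j\|}{\epsilon(2^j)}+s^{-p}\|g\|_p .$$
The last term of the sum in (S.1) shows that $s^{-p}\lesssim\epsilon(s)I_p(s)^{1/2}$. The Cauchy–Schwarz inequality and (S.1) now give the first bound in (S.5).

For the second, telescope $\Pi_sg$ over the scales $s,s/2,s/4,\dots$, stopping in $[1,2)$. Apply Lemma 2 and the first bound to each difference. The scale $s$ dominates, because $s^q\epsilon(s)$ has positive index.

For (S.6), telescope over $s,2s,4s,\dots$ instead. Here $I_q$ is bounded and $s^p\epsilon(s)$ has negative index. Completeness follows because $H^q$ is dense in $H^p$. ∎

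The last lemma constructs constraints obeyed by all eigenfunctions. They measure the failure of integration by parts in the RKHS, in the spirit of Rellich–Pohozaev identities.

**Lemma 5.** *There is a nonzero distribution $\ell$ supported in $\overline{\mathcal T}$ such that*
$$\int_{\Gamma_j}|\hat\ell|^2\lesssim\epsilon(2^j)^{-2}\ \text{ for all }j,\qquad\ell(\phi_n)=0\ \text{ for all }n.\tag{S.7}$$
*In the stationary case, let $0\ne g\in C^\infty(\overline{\mathcal T})$ satisfy $\partial_\theta^2g=0$ for a unit vector $\theta$. Then $\ell$ can be chosen with $\ell(g)\ne0$.*

*Proof.* The first condition in (S.7) puts $\ell$ in $H^{-q}$ for every $q>\gamma$. Given this, the second follows if $\mathcal C\ell=0$ on $\mathcal T$. To see why, take $\gamma<q<\beta$. Then $\mathcal C\phi_n\in H^q(\mathbb R^d)$ and $\mathcal C\ell\in L^2(\mathbb R^d)$, so (F2) gives
$$\mu_n\ell(\phi_n)=\langle\ell,\mathcal C\phi_n\rangle=\langle\mathcal C\ell,\phi_n\rangle=0.$$

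In the stationary case, for $h\in C^\infty(\overline{\mathcal T})$ set
$$\ell=u_{\partial_\theta h}-\partial_\theta u_h .$$
Convolution commutes with differentiation, so $k*\ell=0$ on $\mathcal T$. Lemma 3 gives the bound on $\Gamma_j$. Also,
$$\ell(g)=\langle u_{\partial_\theta h},g\rangle+\langle u_h,\partial_\theta g\rangle .$$
If $\partial_\theta g\ne0$, take $h=\partial_\theta g$, so that $\ell(g)=|u_h|_f^2>0$. Otherwise take $h(t)=(\theta\cdot t)g(t)$, so that $\ell(g)=|u_g|_f^2>0$.

In the general case, let $\ell^0\ne0$ be such a distribution for the kernel $k$ alone. The function $b=(\mathcal C\ell^0)|_{\mathcal T}=\sum_l\langle\ell^0,B_l\rangle b_l$ is smooth, so $\ell=\ell^0-u_b$ satisfies (S.7). If $\ell=0$, then $\ell^0\in\mathcal U$ and $|\ell^0|_f^2=\langle\ell^0,k*\ell^0\rangle=0$, a contradiction. ∎

### S3. Proof of Theorem 1

By decreasing $q$, we may assume $\max(r,\gamma)<q<\beta+1/2$. Put $s=L^{1/d}$.

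*(i)* If $\gamma<r$, then $\delta_L\asymp1$ and we take $v=0$. If $\gamma>r$, then $\delta_L\asymp s^{2r}\epsilon(s)^2$ and (S.6) applies.

If $\gamma=r$, we average projections over scales, as in the usual logarithmic cutoff at a critical Sobolev exponent. Let $\|g\|_q=1$, $e_j=g-\Pi_{2^j}g$ and $\omega_j=2^{jr}\epsilon(2^j)$. By (S.5), $\|e_j\|\lesssim\epsilon(2^j)$ and $\|e_j\|_q\lesssim2^{jq}\epsilon(2^j)$. With $\sigma=\min(q-r,r)$, interpolation gives $\|\tilde e_j\|_{r\pm\sigma}\lesssim2^{\pm j\sigma}\omega_j$. Thus, for $i\le j$,
$$|\langle\tilde e_i,\tilde e_j\rangle_{H^r}|\le\|\tilde e_i\|_{r+\sigma}\|\tilde e_j\|_{r-\sigma}\lesssim2^{-(j-i)\sigma}\omega_i\omega_j .$$
It follows that $\|\sum_jc_je_j\|_r^2\lesssim\sum_jc_j^2\omega_j^2$. Choose $c_j\propto\omega_j^{-2}$ for $2^j\le s$, with $\sum_jc_j=1$. Then $\sum_jc_je_j\in g+V_L$, and by (S.1),
$$E_L(g)\lesssim\Big(\sum_{2^j\le s}\omega_j^{-2}\Big)^{-1}\asymp\delta_L .$$

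*(ii)* Let $\ell$ satisfy (S.7) and $\ell(g)\ne0$. For $v\in V_L$, put $e=g-v$ and $z=I_r(s)^{1/2}\|e\|_r$. Since $e=g-\Pi_sg+\Pi_se$, applying (S.5) with $p=q$ and with $p=r$ gives
$$\|e\|_q\lesssim s^q\epsilon(s)(\|g\|_q+z).$$
We have $\ell(g)=\langle\ell,\tilde e\rangle$. Split this pairing at frequency $\Lambda s$, where $\Lambda\ge1$. By (S.7), (S.1) and (F1),
$$
\begin{aligned}
|\ell(g)|&\lesssim I_r(\Lambda s)^{1/2}\|e\|_r+\frac{\|e\|_q}{(\Lambda s)^q\epsilon(\Lambda s)}\\
&\lesssim c_\Lambda z+\Lambda^{-(q-\gamma)/2}(\|g\|_q+z).
\end{aligned}
$$
Only $c_\Lambda$ among the constants depends on $\Lambda$. Choose $\Lambda$ so large that the term in $\|g\|_q$ contributes at most $|\ell(g)|/2$. Then $z\gtrsim1$, that is, $E_L(g)\gtrsim\delta_L$. For fixed $\ell$, this bound is uniform over $g$ with $\|g\|_q$ bounded and $|\ell(g)|$ bounded below. Lemma 5 supplies $\ell$ for both assertions.

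*(iii)* Condition (3.2) says that $\delta_L\to0$. If it holds, use (i) and the density of $H^q$ in $H^r$. If it fails, use (ii). ∎

### S4. Proof of Theorem 2

*(i)* By Lemma 5, finitely many functionals satisfying (S.7) separate the points of $\mathcal A$. The uniformity noted above therefore gives
$$E_L(p)\asymp\delta_L\|p\|^2,\qquad p\in\mathcal A.\tag{S.8}$$
Let $v\in V_L$ have $\|v\|=1$, and let $p$ be its $L^2$ projection onto $\mathcal A$. Poincaré's inequality gives $\|v-p\|_2\lesssim\|\mathrm D^2v\|$. If $\|p\|\le1/2$, then $\|\mathrm D^2v\|^2\gtrsim1\ge\delta_L$. Otherwise (S.8) gives $\|\mathrm D^2v\|^2\gtrsim\delta_L$. This bounds every eigenvalue below. Taking $v\perp\mathcal A$ shows that all but $d+1$ of them are bounded away from zero.

Suppose $\delta_L\to0$. For large $L$, the $H^2$ projection of $\mathcal A$ onto $V_L$ has dimension $d+1$, and (S.8) gives $\|\mathrm D^2v\|^2\lesssim\delta_L\|v\|^2$ on it. The min–max principle gives the upper bound. For bounded $L$, or if $\delta_L\asymp1$, it suffices that each ordered eigenvalue is nonincreasing in $L$.

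*(ii)* If $d\ge3$, integrability of $f$ gives $\int_1^\infty s^2f_0(s)\,ds<\infty$. Then (3.2) follows from
$$\Big(\int_1^z\frac{ds}s\Big)^2\le\int_1^zs^2f_0(s)\,ds\int_1^z\frac{ds}{s^4f_0(s)} .$$

Now suppose that (3.2) fails. If $d=2$, Theorem 1(ii) shows that $V_\infty$ contains no nonzero polynomial in the first coordinate alone. Its codimension is therefore infinite.

If $d=1$, (S.8) gives $V_\infty\cap\mathcal A=\{0\}$. It remains to show that the annihilator of $V_\infty$ has dimension at most two. Let $u\in H^{-2}(\mathbb R)$, supported in $\overline{\mathcal T}$, annihilate every $\phi_n$. Choose $0\le\sigma<1/2$ with $\beta+\sigma>2$. By (F3), $C:H^\sigma(\mathcal T)\to H^2(\mathcal T)$ is bounded. The functional $v\mapsto u(Cv)$ vanishes on the eigenfunctions, and hence on $H^\sigma(\mathcal T)$ by Lemma 4. Thus $k*u=0$ on $\mathcal T$.

Impose the linear condition $u(1)=0$. Then $u=w'$ for a unique $w\in H^{-1}(\mathbb R)$ supported in $\overline{\mathcal T}$. The function $k*w$ lies in $L^2(\mathbb R)$ and is constant on $\mathcal T$. Impose a second linear condition, that this constant be zero. Then $\mu_nw(\phi_n)=\langle k*w,\phi_n\rangle=0$ for all $n$. Since $\gamma>1$, the eigenfunctions are complete in $H^1(\mathcal T)$, and so $w=0$. Two linear conditions thus force $u=0$. ∎

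### S5. Proof of Theorem 3

*Step 1. Reduction to approximation errors.* Call $(x_1,\dots,x_N)$ *regular* if no nonzero affine function is orthogonal to every $x_i$. For a regular sample, Poincaré's inequality shows that
$$Q_1(a)=\|a\|^2+\lambda\|\mathrm D^2a\|^2,\qquad Q_2(w)=N^{-1}\sum_i\langle x_i,w\rangle^2+\rho\|\mathrm D^2w\|^2$$
are equivalent to the squared $H^2$ norm.

Let $Sx$ minimize $\|x-a\|^2+\lambda\|\mathrm D^2a\|^2$ over $a\in H^2$. Writing $Q_1$ also for its bilinear form, we have $Q_1(Sx,v)=\langle x,v\rangle$ for all $v\in H^2$. Hence $S$ is positive definite on $L^2$, fixes $\mathcal A$, and has dense range in $H^2$.

For fixed $\mathbf F$, the minimizers $a_m(\mathbf F)=N^{-1}\sum_iF_{im}Sx_i$ and $w_m(\mathbf F)$ are linear in the $m$th column of $\mathbf F$. Completing squares gives, up to a constant,
$$\Phi=-N^{-1}\operatorname{tr}(\mathbf F'\mathbf K\mathbf F)+\sum_m\big\{\alpha Q_1(a_m-a_m(\mathbf F))+(1-\alpha)Q_2(w_m-w_m(\mathbf F))\big\}.$$
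Here
$$\mathbf K=\mathbf K_0+\alpha N^{-1}(\langle x_i,Sx_{i'}\rangle)_{i,i'}+(1-\alpha)\mathbf H,$$
and $\mathbf 0\preceq\mathbf H\preceq\mathbf I$ is the hat matrix of the penalized regression defining $w_m$.

Suppose that $\mathbf K$ has simple eigenvalues. Let $\mathbf F^*$ be $\sqrt N$ times its first $M$ eigenvectors, and put
$$D_L(\mathbf F)=\sum_m\big\{\alpha E_L(a_m(\mathbf F))+(1-\alpha)E_L(w_m(\mathbf F))\big\}.$$
Then $D_L^{1/2}$ is a seminorm, bounded uniformly in $L$ and invariant under $\mathbf F\mapsto\mathbf F\mathbf O$ for orthogonal $\mathbf O$. By the eigenvalue gap, the excess of the trace term is comparable to $\min_{\mathbf O}\|\mathbf F-\mathbf F^*\mathbf O\|^2$. The triangle inequality now gives
$$\Delta_L\asymp\min_{\mathbf F,\mathbf O}\big\{\|\mathbf F-\mathbf F^*\mathbf O\|^2+D_L(\mathbf F)\big\}\asymp D_L(\mathbf F^*).\tag{S.9}$$
The scores of the matrix problem lie within $O(\Delta_L^{1/2})$ of a rotation of $\mathbf F^*$. The same argument applies to $V_L+\mathcal A$.

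*Step 2. Genericity.* Let $0\le p<\gamma$, and suppose that $X\in H^p$ almost surely. Let $\psi\ne0$ be a continuous linear functional on $H^p(\mathcal T)$, and put $\mathbf y=(\psi(x_i))_i$. We claim that, almost surely, the sample is regular and
$$\det(\mathbf y,\mathbf K\mathbf y,\dots,\mathbf K^{N-1}\mathbf y)\ne0.\tag{S.10}$$
By the Vandermonde formula, (S.10) means that $\mathbf K$ has simple eigenvalues and no eigenvector orthogonal to $\mathbf y$.

By Lemma 4, choose $n\ge N$ such that $\psi\ne0$ on $V_n$ and no nonzero affine function is orthogonal to $V_n$. Condition on everything except the first $n$ scores of each subject. Regularity is the nonvanishing of a polynomial in these scores. The form $Q_2$ is a finite-rank perturbation of a fixed coercive form. So, by Woodbury's formula, $\mathbf H$ and the determinant in (S.10) are rational in the scores. By A4, it suffices to find one value of the scores with both properties.

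The form $\langle\cdot,S\cdot\rangle$ is an inner product on $V_n$. Choose $z_1,\dots,z_N\in V_n$ orthogonal for it, with distinct lengths and $\psi(z_i)\ne0$. The analogue of (S.10) then holds for $\mathbf G=(\langle z_i,Sz_{i'}\rangle)$ and $(\psi(z_i))_i$. Since $N>d$, a small perturbation also makes $(z_1,\dots,z_N)$ regular. Set the $V_n$ part of $x_i$ equal to $\tau z_i$. As $\tau\to\infty$, the sample becomes regular, $\mathbf K/\tau^2\to\alpha\mathbf G/N$, and $\mathbf y/\tau\to(\psi(z_i))_i$. This proves the claim.

*Step 3. Part (i).* Step 2 with $p=0$ shows that (S.9) holds almost surely. Under (3.2), Theorem 1(iii) gives $D_L(\mathbf F^*)\to0$.

If (3.2) fails, take a nonzero continuous functional $\ell$ on $H^2$ that annihilates $V_\infty$. Then $\psi=\ell\circ S$ is nonzero, because $S$ has dense range. By Step 2,
$$\ell(a_1(\mathbf F^*))=N^{-1}\sum_iF_{i1}^*\psi(x_i)\ne0\tag{S.11}$$
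almost surely. Hence $\inf_L\Delta_L>0$.

*Step 4. Part (ii).* Put $p=\max(0,\gamma-2)$, so that $2p+1<\beta$. Lemmas 1 and 2 give
$$\mathrm E\|(\Pi_{2^{j+1}}-\Pi_{2^j})X\|_p^2\lesssim2^{j(2p+1)}f_0(2^j).$$
This decays geometrically, so $X\in H^p$ almost surely.

The Euler equation $a+\lambda a^{(4)}=x$ shows that $S$ is bounded from $H^p$ to $H^{p+4}$. Likewise, $w_m(\mathbf F^*)^{(4)}$ is a linear combination of the $x_i$, so $w_m(\mathbf F^*)\in H^{p+4}$. Since $p+4>\max(2,\gamma)$, Theorem 1(i) and (S.9) give $\Delta_L\lesssim\delta_L$.

Take $\ell$ from Lemma 5 with $\ell(1)\ne0$. Then $\ell\circ S$ is continuous on $H^p$, and it is nonzero because $S1=1$. So (S.11) holds almost surely, and the lower bound of Section S3 gives $\Delta_L\gtrsim\delta_L$.

Finally, $\bigcup_L(V_L+\mathcal A)$ is dense in $H^2$ by Theorems 1(iii) and 2(ii). The last assertion follows from Step 1. ∎

### S6. Proof of Theorem 4

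Let $P_L$ and $\hat P_L$ be the $L^2$ projections onto $V_L$ and $\hat V_L$. By Lemma 1, fix an integer $\Lambda$ such that $L_-=\lfloor L/\Lambda\rfloor$ and $L_+=\Lambda L$ satisfy $2\mu_{L_+}\le\mu_L\le\mu_{L_-}/2$ for large $L$. By (S.1), $\delta_{L_\pm}\asymp\delta_L$.

The moment condition gives $\|\hat C-C\|_{\rm op}=O_p(N^{-1/2})$, which is $o_p(\mu_L)$ if $\kappa$ is small. The sin-theta theorem of Davis and Kahan (1970) bounds a product of two spectral projections by the norm of the perturbation divided by the separation of their spectral half-lines. With Weyl's inequality, it gives
$$\eta_N:=\|(I-P_{L_+})\hat P_L\|_{\rm op}+\|(I-\hat P_L)P_{L_-}\|_{\rm op}=O_p(N^{-1/2}/\mu_L).$$

Put $h=N^{-\kappa_0}$ and fix $0<\sigma<\min(1,\beta+1/2-r)$. By (F1), $\|T_Nv\|_r\lesssim h^{-r}\|v\|$ and $\|T_Nv-v\|_r\lesssim h^\sigma\|v\|_{r+\sigma}$. So, by Lemma 2, for $v\in V_{L_+}$ and $\hat v\in L^2$,
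$$\|T_N\hat v-v\|_r\lesssim h^{-r}\|\hat v-v\|+h^\sigma L^{(r+\sigma)/d}\|v\|.\tag{S.12}$$
Both $1/\mu_L$ and $1/\delta_L$ grow at most polynomially, and $r\kappa_0<1/2$. For small $\kappa$, therefore,
$$\tau_N:=h^{-r}\eta_N+h^\sigma L^{(r+\sigma)/d}=o_p(\delta_L^{1/2}).$$

For the upper bound, let $v$ be the best $H^r$ approximation to $g$ in $V_{L_-}$, and let $\hat v=\hat P_Lv$. By (S.12),
$$\|g-T_N\hat v\|_r\le E_{L_-}(g)^{1/2}+c\tau_N\|g\|_r .$$

For the lower bound, let $T_N\hat v$, with $\hat v\in\hat V_L$, be the best approximation to $g$ in $T_N\hat V_L$. Put $v=P_{L_+}\hat v$. Then $\|\hat v-v\|\le\eta_N\|\hat v\|$ and $\|T_N\hat v-v\|_r\lesssim\tau_N\|\hat v\|$. Since $\|T_N\hat v\|_r\le\|g\|_r$, these imply $\|\hat v\|\lesssim\|g\|_r$ with probability tending to one. On that event,
$$\|g-T_N\hat v\|_r\ge E_{L_+}(g)^{1/2}-c\tau_N\|g\|_r .$$
Theorem 1 completes the proof. ∎

## References

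Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Borthagaray, J. P. and Nochetto, R. H. (2023). Besov regularity for the Dirichlet integral fractional Laplacian in Lipschitz domains. *Journal of Functional Analysis* **284**, 109829.

Choi, J. Y., Hwang, H., Yamamoto, M., Jung, K. and Woodward, T. S. (2017). A unified approach to functional principal component analysis and functional multiple-set canonical correlation. *Psychometrika* **82**, 427–441.

Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis* **7**, 1–46.

Eskin, G. I. (1981). *Boundary Value Problems for Elliptic Pseudodifferential Equations*. American Mathematical Society.

Hangelbroek, T., Rieger, C. and Wright, G. B. (2026). Kernel approximation beyond the native space – with applications to approximation on manifolds. arXiv:2606.28564.

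Hwang, H., Jung, K., Takane, Y. and Woodward, T. S. (2013). A unified approach to multiple-set canonical correlation analysis and principal components analysis. *British Journal of Mathematical and Statistical Psychology* **66**, 308–321.

Jiang, X., Du, X., Ren, Y., Lin, J. and the Alzheimer's Disease Neuroimaging Initiative (preprint). Component-based regression for hybrid data. *Statistica Sinica*, doi:10.5705/ss.202023.0186.

Karvonen, T., Santin, G. and Wenzel, T. (2025). General superconvergence for kernel-based approximation. arXiv:2505.11435.

McLean, W. (2000). *Strongly Elliptic Systems and Boundary Integral Equations*. Cambridge University Press.

Rademacher, D. C. (2026). Sobolev-Mercer expansions and applications to stochastic processes. arXiv:2606.30786.

Reiss, P. T. and Ogden, R. T. (2007). Functional principal component regression and functional partial least squares. *Journal of the American Statistical Association* **102**, 984–996.

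Savaré, G. (1998). Regularity results for elliptic equations in Lipschitz domains. *Journal of Functional Analysis* **152**, 176–201.

Schaback, R. (2018). Superconvergence of kernel-based interpolation. *Journal of Approximation Theory* **235**, 1–19.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

Steinwart, I. (2019). Convergence types and rates in generic Karhunen–Loève expansions with applications to sample path properties. *Potential Analysis* **51**, 361–395.

Widom, H. (1963). Asymptotic behavior of the eigenvalues of certain integral equations. *Transactions of the American Mathematical Society* **109**, 278–295.
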